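# The Price of Orthogonality in High-Dimensional Expected Shortfall Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected shortfall (ES) regression is usually fitted with a Neyman orthogonal score, whose variance $\sigma_O^2$ exceeds the variance $\sigma_T^2$ of the plain tail-average score. We determine when this excess is unavoidable in a model with $s_\beta$ nonzero quantile coefficients and $s_\theta$ nonzero ES coefficients. We assume bounded covariates with a regular, normalized second-moment matrix, a regular conditional density, and finite lower-tail variance. If $s_\theta\to\infty$, $s_\theta\le p^{1-c}$ and $\max(s_\beta,s_\theta)^2\log p=o(n)$, the minimax squared error is asymptotically
$$2\{\sigma_O^2k+\sigma_T^2(s_\theta-k)\}\log(p/s_\theta)/n,\qquad k=\min(s_\beta,s_\theta).$$
For $p$ polynomial in $n$, the $\ell_1$-penalized two-step Huber estimator with a diverging robustification parameter pays $\sigma_O^2$ for every coefficient, whatever its second-step penalty. For normal errors at level $0.05$ and $s_\beta=o(s_\theta)$, this is $2.2$ times the minimax value. Our estimator runs in polynomial time if $s_\beta=o(s_\theta)$, if $s_\beta\ge s_\theta$, or under a condition that covers location-scale models. Otherwise it uses an exhaustive search. Under that condition, a third moment and a larger sample size, the efficient variance for testing a sum of $d<s_\theta$ coefficients changes from $\sigma_O^2$ to $\sigma_T^2$ at $d\asymp s_\beta^2$.

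**Keywords:** expected shortfall, heavy-tailed data, minimax constant, Neyman orthogonality, sparsity

## 1. Introduction

The quantile of a distribution marks where its tail begins, and the expected shortfall measures how severe that tail is. Regression on the second quantity adds most to quantile regression when some covariates change the severity of bad outcomes without moving the threshold. This paper asks how accurately such effects can be estimated and tested.

For a fixed level $\alpha\in(0,1)$, we observe $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$ from the joint model
$$Q_\alpha(Y|X)=X^\top\beta^*,\qquad \mathbb E\{Y\mid Y\le Q_\alpha(Y|X),X\}=X^\top\theta^*, \tag{1}$$
where $Q_\alpha$ is the conditional quantile, $\|\beta^*\|_0\le s_\beta$ and $\|\theta^*\|_0\le s_\theta$.

Barendse (2020) introduced a two-step estimator of $\theta^*$ whose score is insensitive to errors in $\beta^*$, and He et al. (2023) made it robust. Barendse (2023) and Zhang et al. (2023) added an $\ell_1$ penalty. Wu et al. (2025) obtained a squared error of order $s_\theta\log(p)/n$ under finite variance, and constructed tests for $a^\top\theta^*$. Rao et al. (2026) and Wang et al. (2026) treat streaming data. Efficiency has been studied in fixed dimension (Dimitriadis et al., 2020; Li et al., 2026). We know of no sharp efficiency bound for the sparse model.

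For sparse Gaussian means, the minimax risk is asymptotically $2\sigma^2s\log(p/s)$ (Donoho et al., 1992), and Su and Candès (2016) extended this to linear regression. One might therefore expect the answer for (1) to be the same expression with the variance of the orthogonal score. Under the conditions of Section 4, we show that this is correct when $s_\beta\ge s_\theta$ and too large when $s_\beta/s_\theta$ stays below a constant less than one.

- Theorems 2 and 3 give the exact minimax constant. Only $\min(s_\beta,s_\theta)$ coefficients cost the orthogonal variance. The others cost what they would if the quantile were known.
- Proposition 4 shows, for polynomial $p$ and a diverging robustification parameter, that retuning the second step of Wu et al. (2025) cannot realize this gain.
- Theorem 5 treats the hypothesis that a sum of $d$ coefficients vanishes. Under additional structure, moment and sample size conditions, the orthogonal score is efficient for $d\ll s_\beta^2$ and inefficient for $d\gg s_\beta^2$.

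The last result has two precedents. Van de Geer (2019) showed that sparsity can lower the efficiency bound for a linear regression coefficient. Collier et al. (2017) found an elbow at $d\asymp s^2$ in the rate for estimating the sum of a sparse Gaussian mean. Here the elbow concerns the nuisance parameter and appears in the constant.

**Notations:** For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\max}$ the largest absolute entry. The vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere, and $e_j$ is the $j$th basis vector. The supports of $\beta^*$ and $\theta^*$ are $S_\beta$ and $S_\theta$. We put $\Sigma=\mathbb E(XX^\top)$ and
$$s=s_\beta\vee s_\theta,\qquad \lambda=\sqrt{\log(p)/n},\qquad L=\log(p/s_\theta),\qquad \zeta=(s\lambda+1/\log p)^{1/6}.$$
The symbols $\lesssim$, $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform over the model class.

## 2. Preliminaries

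### 2.1 Two Scores for Expected Shortfall

Let $\varepsilon=Y-X^\top\beta^*$, and call $m(X)=X^\top(\beta^*-\theta^*)$ the gap. Define the orthogonal residual and the tail residual by
$$
\begin{aligned}
r_O(\beta,\theta)&=\alpha^{-1}(Y-X^\top\beta)\mathbb 1(Y\le X^\top\beta)+X^\top(\beta-\theta),\\
r_T(\beta,\theta)&=\alpha^{-1}(Y-X^\top\theta)\mathbb 1(Y\le X^\top\beta).
\end{aligned}
$$
At $(\beta^*,\theta^*)$, both have conditional mean zero. Their difference is $m(X)\{1-\alpha^{-1}\mathbb 1(\varepsilon\le0)\}$, which is conditionally uncorrelated with $r_T$. Their conditional variances are therefore
$$
\begin{aligned}
\sigma_T^2(X)&=\alpha^{-1}\operatorname{var}(Y\mid\varepsilon\le0,X),\\
\sigma_O^2(X)&=\alpha^{-2}\operatorname{var}(\varepsilon\wedge0\mid X)=\sigma_T^2(X)+\frac{1-\alpha}{\alpha}m^2(X).
\end{aligned}\tag{2}
$$
In return for the last term, an error in $\beta$ biases $r_O$ only at second order. It biases $r_T$ at first order.

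Let $\ell_\tau$ be the Huber loss, with derivative $\psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau)$. Given an $\ell_1$-penalized quantile regression estimator $\widehat\beta$ with penalty $\lambda_q$, Wu et al. (2025) compute
$$\widehat\theta_{\tau,\lambda_e}\in\operatorname*{argmin}_\theta\ \frac1n\sum_{i=1}^n\ell_\tau\{\alpha r_{O,i}(\widehat\beta,\theta)\}+\alpha\lambda_e\|\theta\|_1. \tag{3}$$

### 2.2 A Robust Lower Confidence Bound

Let $\varphi(x)=\log(1+x+x^2/3)$. For observations $Z_1,\dots,Z_N$ with second moment at most $V$, define
$$\mathrm{LB}_{t,V}(Z)=\frac{\sum_{i=1}^N\varphi(\gamma Z_i)-t}{N\gamma}-\frac{\gamma V}{3},\qquad \gamma=\sqrt{\frac{2t}{NV}}. \tag{4}$$
This follows the construction of Catoni (2012), with the influence function taken from an inequality of Delyon (2009). By Lemma 7, it exceeds the mean with probability at most $e^{-t}$, and for large $t$ it is typically within $(1+o(1))\sqrt{2Vt/N}$ of the mean. The sharp constant requires both properties.

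## 3. Screening with Both Scores

Fix $\eta\in(0,1/4)$. Split the sample into folds $\mathcal I_0,\mathcal I_1,\mathcal I_3$ of size $\lceil\eta n\rceil$ and a main fold $\mathcal I_2$ of size $n_2\sim(1-3\eta)n$. Write $\mathbb P_k$ for the average over $\mathcal I_k$. The sparsity bounds and the constants in Section 4 are treated as known.

**Pilots.** On $\mathcal I_0$, compute the estimators of Wu et al. (2025). Let $\widetilde\theta$ be the ES estimator, and let $\widetilde\beta$ retain the $s_\beta$ entries of the quantile estimator that are largest in magnitude. As in Cai et al. (2011), use linear programming to find a symmetric $\widehat\Omega$ with
$$\|\widehat\Omega\|_1\le M,\qquad \|\mathbb P_0(XX^\top)\widehat\Omega-I\|_{\max}\le C\lambda,$$
where $C$ is a large constant. Take $\widehat\Omega=0$ if there is none. Put
$$W=\widehat\Omega X,\qquad r_O=r_O(\widetilde\beta,\widetilde\theta),\qquad r_T(b)=r_T(b,\widetilde\theta),\qquad r_T=r_T(\widetilde\beta).$$

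**Coordinate screening.** For $\bullet\in\{O,T\}$ and a unit vector $a$, let $V_\bullet=\sigma_\bullet^2+\zeta$ and
$$B_\bullet(a,t)=a^\top\widetilde\theta+\mathrm{LB}_{t,V_\bullet}\big(r_{\bullet,i}\,a^\top W_i:i\in\mathcal I_2\big).$$
Define
$$\widehat S_\bullet=\{j:B_\bullet(e_j,L)\vee B_\bullet(-e_j,L)>\zeta\lambda\},\qquad \widehat S_1=\widehat S_O\cup\widehat S_T\cup\operatorname{supp}(\widetilde\beta).$$

**Group screening.** This optional step is for $s_\beta\le s_\theta$. With $C_0$ from (8), cover
$$\{b:\|b\|_0\le s_\beta,\ \|b-\widetilde\beta\|_2\le C_0\sqrt{s_\beta}\lambda\}$$
by a net $\mathcal N$ of radius $\zeta\sqrt{s_\beta}\lambda$, using at most $(1+2C_0/\zeta)^{s_\beta}$ points for each support. For $b\in\mathcal N$, let $G(b)$ index the $K=\lceil s_\theta/\zeta^2\rceil$ largest absolute entries of
$$\widehat\mu(b)=\mathbb P_1[\{r_T-r_T(b)\}W].$$

A candidate is a pair $(A,a)$. Here $A$ is a nonempty subset of some $G(b)$, and $a$ belongs to a fixed $\zeta$-net of the unit sphere of $\mathbb R^A$ with at most $(3/\zeta)^{|A|}$ points. Starting from $\widehat S_1$, repeatedly add a set $A$ that is disjoint from the current selection and has a candidate satisfying
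$$B_O(a,t_*)>\zeta\sqrt{s_\theta}\lambda,\qquad t_*=(s_\beta+\zeta s_\theta)L.$$
Stop when no such set remains, and call the result $\widehat S_2$.

**Refitting.** For a selected set $S$, report
$$\widehat\theta(S)=\{\widetilde\theta+\mathbb P_3(r_OW)\}_S. \tag{5}$$

**Linear hypotheses.** For a loading $a$ and an index set $A$ chosen without $\mathcal I_2$, define
$$\widehat\omega(A)=a^\top\widetilde\theta+\mathbb P_2\{r_T\,a^\top W+(r_O-r_T)\,a_A^\top W\}. \tag{6}$$
This statistic uses the orthogonal score on $A$ and the tail score elsewhere.

**Remark 1** *Screening followed by an independent refit is familiar from Wasserman and Roeder (2009), and taking a union of selections from Belloni et al. (2014). In our setting, a selected coordinate costs $o(\lambda^2)$, while a missed one can cost order $\lambda^2$. The biased tail score can therefore be used for selection. Its bias need not be sparse, so one quantile error may conceal several ES coefficients. Group screening repairs this because the possible bias patterns have entropy only about $s_\beta L$.*

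## 4. Theoretical Analysis

Throughout, $n\to\infty$ and, for a fixed $c>0$,
$$s_\beta\ge1,\qquad s_\theta\to\infty,\qquad s_\theta\le p^{1-c},\qquad s^2\log p=o(n). \tag{7}$$
In particular, $L\asymp\log p$ and $\zeta\to0$.

### 4.1 The Minimax Estimation Error

**Condition 1** *For constants $B_X\ge2$, $M\ge1$ and $\kappa_3\ge3$, we have $\|X\|_\infty\le B_X$, $I\preceq\Sigma\preceq MI$, $\|\Sigma^{-1}\|_1\le M$, and $\mathbb E|a^\top X|^3\le\kappa_3(a^\top\Sigma a)^{3/2}$ for all $a$.*

**Condition 2** *Given $X$, the error $\varepsilon$ has distribution function $F(\cdot|X)$ and a continuous density $f(\cdot|X)$. Almost surely, for all $t$,*
$$f(0|X)\ge\underline f>0,\qquad |f(t|X)-f(0|X)|\le l_0|t|,\qquad |F(t|X)-\alpha|\le\overline f|t|.$$

**Condition 3** *Almost surely, $\sigma_T(X)\le\sigma_T$ and $\sigma_O(X)\le\sigma_O$.*

These are the estimation conditions of Wu et al. (2025), with the lower eigenvalue bound normalized to one and two additions. We record the tail variance separately, and we impose the bound on $\|\Sigma^{-1}\|_1$ discussed in their Remark 8.

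A sharp constant requires that the variance bounds be attainable. We therefore take $\sigma_T^2$ and $\sigma_O^2$ to be the variances (2) of a fixed *reference density* $f_0$ with $\alpha$-quantile zero. We assume that $f_0$ is twice continuously differentiable near zero, that $f_0(0)>\underline f$ and $\sup f_0<\overline f$, and that its Lipschitz constant is less than $l_0$. Shifted normal and $t_\nu$ densities with $\nu>2$ are examples.

Let $\mathcal P$ be the class of distributions satisfying (1), the sparsity bounds and Conditions 1–3. Let $\mathcal P^\circ$ be the subclass that also satisfies the following.

**Condition 4** *The product $m(X)f(0|X)$ is almost surely constant.*

Condition 4 holds in every location-scale model, because the gap is proportional to the scale and the density is inversely proportional to it. Define
$$R(k,k')=\frac{2(\sigma_O^2k+\sigma_T^2k')L}{n},\qquad R_n=R\big(s_\beta\wedge s_\theta,(s_\theta-s_\beta)_+\big).$$

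**Theorem 2** *Assume (7). For every $\epsilon\in(0,1)$,*
$$
\begin{aligned}
\inf_{\widehat\theta}\sup_{P\in\mathcal P}P\{\|\widehat\theta-\theta^*\|_2^2>(1-\epsilon)R_n\}&\to1,\\
\inf_{\widehat\theta}\sup_{P\in\mathcal P}P\{\|\widehat\theta-\theta^*\|_2^2>(1+\epsilon)R_n\}&\to0.
\end{aligned}
$$
*Both statements also hold with $\mathcal P^\circ$ in place of $\mathcal P$.*

The upper bound follows from the next theorem by taking $\eta$ small.

**Theorem 3** *Assume (7), and write $\mathcal L(S)=(1-3\eta)\|\widehat\theta(S)-\theta^*\|_2^2$. Each of the following bounds holds up to an additive $o_{\mathbb P}(R_n)$.*

*(a) Over $\mathcal P$, $\mathcal L(\widehat S_O)\le R(s_\theta,0)$.*

*(b) Over $\mathcal P$, if $s_\beta=o(s_\theta)$, then $\mathcal L(\widehat S_1)\le R(0,s_\theta)$.*

*(c) Over $\mathcal P^\circ$, if $s_\beta=O(s_\theta)$, then $\mathcal L(\widehat S_1)\le R(|S_\theta\cap S_\beta|,|S_\theta\setminus S_\beta|)$.*

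*(d) Over $\mathcal P$, if $s_\beta\le s_\theta$, then $\mathcal L(\widehat S_2)\le R_n$.*

The estimators in (a)–(c) run in polynomial time. Part (c) gives a saving for each covariate that affects the ES but not the quantile, without knowledge of which covariates these are. The estimator (3) makes no such saving.

**Proposition 4** *Assume (7) and $p\le n^{A_0}$ for a fixed $A_0$. Let $\lambda_q$ satisfy condition (21) of Wu et al. (2025) with $t=\log p$, and let $\tau_n\to\infty$. For every $\epsilon>0$, there are distributions in $\mathcal P^\circ$ with $\beta^*=0$ under which, with probability tending to one,*
$$\|\widehat\theta_{\tau,\lambda_e}-\theta^*\|_2^2\ge(1-\epsilon)R(s_\theta,0)$$
*simultaneously for all $\tau\in[\tau_n,\infty]$, all $\lambda_e>0$ and all minimizers in (3).*

This covers data-driven penalties and the least squares estimator of Zhang et al. (2023). In the example, the first step recovers $\beta^*$ exactly, so the entire loss comes from the second step.

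### 4.2 Efficient Tests of Linear Hypotheses

Let $a=d^{-1/2}\sum_{j\in D}e_j$, where $D\subseteq\{2,\dots,p\}$ has $d$ elements. Let $\mathcal P^\circ_3$ be the subclass of $\mathcal P^\circ$ on which $\mathbb E(|\varepsilon\wedge0|^3|X)\le\alpha_3$, and suppose that $f_0$ satisfies this bound strictly. For fixed $h>0$, consider
$$H_0:a^\top\theta^*=0\qquad\text{versus}\qquad H_1:a^\top\theta^*\ge h/\sqrt n.$$
Let $\mathcal E_n(h)$ be the infimum, over all tests, of the sum of the maximal type I and type II errors over $\mathcal P_3^\circ$. Write $\Phi$ for the standard normal distribution function.

**Theorem 5** *Assume (7), $d<s_\theta$ and $ds^2\log^2p=o(n)$. Then*
$$
\mathcal E_n(h)\to
\begin{cases}
2\Phi\{-h/(2\sigma_O)\}&\text{if } d\le s_\beta\text{ or }d/s_\beta^2\to0,\\
2\Phi\{-h/(2\sigma_T)\}&\text{if } d/s_\beta^2\to\infty.
\end{cases}
$$
*Tests based on (6) approach these limits as $\eta\downarrow0$.*

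**Remark 6** *For a fixed number $d\le s_\beta$ of coefficients, the variance underlying the test of Wu et al. (2025) cannot be improved in the worst case. The same variance remains necessary for $s_\beta\ll d\ll s_\beta^2$, although the quantile then depends on a vanishing fraction of the tested covariates.*

## 5. Examples

By (2), the largest gain in Theorems 2 and 5 is the factor
$$\frac{\sigma_O^2}{\sigma_T^2}=1+(1-\alpha)\frac{m^2}{v},$$
where $m$ is the gap and $v$ is the variance below the quantile under the reference law.

| Reference law | $\sigma_O^2/\sigma_T^2$ |
|---|---|
| Normal, $\alpha=0.05,\ 0.1,\ 0.2$ | $2.20,\ 2.19,\ 2.14$ |
| Exponential excesses below the quantile | $2-\alpha$ |
| Generalized Pareto excesses with tail index $\nu>2$ | $1+(1-\alpha)(1-2/\nu)$ |

The gain disappears as $\nu\downarrow2$. It is unbounded over reference laws, since $m^2/v\to\infty$ when the lower tail concentrates near one point below the quantile.

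## 6. Discussion

Orthogonality protects against a quantile error in every coordinate and adds variance to every coordinate. A sparse quantile model needs only part of this protection, and Theorems 2 and 5 measure how much.

Our constants are worst-case over designs and are attained at $\Sigma=I$. We have not identified the constant for each individual design, or the testing limit when $d\asymp s_\beta^2$. We also leave open whether $R_n$ is attainable in polynomial time without Condition 4 when $s_\beta/s_\theta$ has a limit in $(0,1)$.

## Appendix A. Auxiliary Lemmas

We use Proposition 2 and Theorem 3 of Wu et al. (2025) with $t=\log p$. Under Conditions 1–3 and (7), with suitable $\lambda_q\asymp\lambda_e\asymp\lambda$ and $\tau\asymp1/\lambda$, they give, with probability $1-O(1/p)$,
$$\|\widetilde\beta-\beta^*\|_q\le C_0s_\beta^{1/q}\lambda,\qquad \|\widetilde\theta-\theta^*\|_q\le C_0s_\theta^{1/q}\lambda\qquad(q=1,2). \tag{8}$$
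Their Condition 3 is printed with a square inside the variance, but the proof of their Theorem 3 uses only a bound on $\operatorname{var}(\varepsilon\wedge0|X)$. Retaining the $s_\beta$ largest entries at most doubles the quantile errors.

By Hoeffding's inequality, $\|\mathbb P_0(XX^\top)-\Sigma\|_{\max}\lesssim\lambda$ with probability $1-O(1/p)$. On this event, $\Sigma^{-1}$ is feasible for the linear program, and
$$\|\widehat\Omega\Sigma-I\|_{\max}\lesssim\lambda. \tag{9}$$

In all upper bounds, we condition on $\mathcal I_0$ and assume (8) and (9). Constants may depend on $\eta$. Define
$$\mu(b)=\mathbb E[\{r_T(b)-r_T(\beta^*)\}W],\qquad \mu=\mu(\widetilde\beta).$$

**Lemma 7** *Let $Z_1,\dots,Z_N$ be i.i.d. with mean $\nu$ and second moment at most $V$. Put $\rho=\sqrt{2Vt/N}$, where $t\ge1$. For all $x>0$,*
$$\mathbb P(\mathrm{LB}_{t,V}>\nu)\le e^{-t},\qquad \mathbb P\{\mathrm{LB}_{t,V}<\nu-(1+x)\rho\}\le e^{-t(x\wedge x^2)/2}.$$
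*Consequently, $\mathbb E(\nu-\rho-\mathrm{LB}_{t,V})_+^2\lesssim V/N$.*

**Lemma 8** *For large $n$, the following hold over $\mathcal P$.*

*(a) Both $\|\widetilde\theta+\mathbb E(r_OW)-\theta^*\|_\infty$ and $\|\widetilde\theta+\mathbb E(r_TW)-\theta^*-\mu\|_\infty$ are $O(s\lambda^2)$.*

*(b) If $\|b-\beta^*\|_1\lesssim s\lambda$, then $r_T(b)-r_T(\beta^*)$ is bounded, its conditional second moment is $O(s\lambda)$, and $\|\mu(b)\|_2\lesssim\|b-\beta^*\|_2$.*

*(c) If $\|a\|_2=1$ and $\|a\|_0\le K$, then $\mathbb E(r_\bullet a^\top W)^2\le V_\bullet$.*

*(d) Under Condition 4, $\|\mu-c_P(\widetilde\beta-\beta^*)\|_\infty\lesssim s\lambda^2$ for a scalar $c_P=O(1)$.*

**Lemma 9** *For every $\delta\in(0,1)$, there are a compactly supported density $f$, constants $m,c_1>0$, bounded functions $h_O,h_T$, and densities $g_{u,w}=f(1+H_{u,w})$ for $(u,w)$ near zero, with the following properties.*

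*(a) The law $g_{u,w}$ has quantile $c_1u$ and ES $-m+u+w$. Centered at its quantile, it satisfies the bounds in Conditions 2 and 3, and the third-moment bound when that is assumed. The product of its gap and its density at the quantile does not depend on $(u,w)$.*

*(b) $H_{0,0}=0$, and $\nabla_{(u,w)}H_{u,w}(y)=(h_O(y),h_T(y))+O(|u|+|w|)$ uniformly in $y$.*

*(c) The informations $I_\bullet=\int h_\bullet^2f$ satisfy $|\sigma_\bullet^2I_\bullet-1|\le\delta$. The orthogonal variance of $f$ is at least $(1-\delta)\sigma_O^2$.*

All lower bounds use $X_1=1$ and independent $X_2,\dots,X_p$ that are uniform on $[-\sqrt3,\sqrt3]$. This design satisfies Condition 1, since $\Sigma=I$ and $\mathbb E(a^\top X)^4\le3\|a\|_2^4$.

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 2

Theorem 3(a) and (d) give the upper bound, so it remains to prove the lower bound over $\mathcal P^\circ$. Fix $\delta$ and take the family of Lemma 9.

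Form $s_\theta-1$ disjoint blocks of $N=\lfloor(p-1)/(s_\theta-1)\rfloor$ indices in $\{2,\dots,p\}$. Then $\log N\sim L$. Give type $O$ to the first $k=s_\beta\wedge(s_\theta-1)$ blocks and type $T$ to the others. For a block $l$ of type $\bullet$, put
$$b_l^2=\frac{2(1-\delta)\log N}{nI_\bullet}.$$
Choose an index $J_l$ uniformly and independently in each block. Let $Y|X$ have density $g_{u,w}$ with
$$u=\sum_{l\le k}b_lX_{J_l},\qquad w=\sum_{l>k}b_lX_{J_l}.$$
Since $|u|+|w|\lesssim s_\theta\lambda\to0$, this distribution belongs to $\mathcal P^\circ$, with
$$\beta^*=c_1\sum_{l\le k}b_le_{J_l},\qquad \theta^*=-me_1+\sum_lb_le_{J_l}.$$

Fix $l$ and condition on the other indices. Let $P_j$ be the sample law when $J_l=j$, and let $P_*$ be the law with the $l$th term deleted. By Lemma 9(b), the likelihood ratio for one observation is $1+\varrho$, where $\varrho=b_lX_j\{h_\bullet(Y)+o(1)\}$ uniformly. Thus
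$$\mathbb E_*\varrho=0,\qquad \mathbb E_*\varrho^2=b_l^2\{I_\bullet+o(1)\},\qquad \|\varrho\|_\infty\to0.$$
Under $P_j$, the log-likelihood ratio therefore has mean $(1-\delta+o(1))\log N$ and variance $O(\log N)$. Chebyshev's inequality gives
$$P_j(dP_j/dP_*>N^{1-\delta/2})=o(1).$$

Let $\widehat\theta^{(l)}$ be the restriction of an arbitrary estimator to block $l$, and set
$$E_j=\{\|\widehat\theta^{(l)}-b_le_j\|_2^2\le(1-\delta)b_l^2\}.$$
On $E_j$, we have $\|\widehat\theta^{(l)}\|_2\le2b_l$ and $\widehat\theta_j\ge\delta b_l/2$. Hence at most $16/\delta^2$ of these events occur together, and
$$\frac1N\sum_jP_j(E_j)\le o(1)+N^{-\delta/2}\sum_jP_*(E_j)=o(1).$$

This bound is uniform in the block, the other indices and the estimator. By Markov's inequality under the prior, with probability tending to one,
$$\|\widehat\theta-\theta^*\|_2^2\ge(1-\delta-o(1))\sum_lb_l^2\ge\Big\{\frac{(1-\delta)^2}{1+\delta}-o(1)\Big\}R_n.$$
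Taking $\delta$ small completes the proof. ∎

### B.2 Proof of Theorem 3

Put $\rho_\bullet^2=2V_\bullet L/n_2$. We use $s\lambda\le\zeta^6$, $1/\log p\le\zeta^6$ and $R_n\asymp s_\theta\lambda^2$ throughout.

*Refitting error.* If $S$ is independent of $\mathcal I_3$, Lemma 8(a) and (c) give
$$\mathbb E\big[\|\{\widehat\theta(S)-\theta^*\}_S\|_2^2\mid S\big]\lesssim|S|(n^{-1}+s^2\lambda^4)\lesssim|S|\zeta^6\lambda^2.$$
Whenever $|S|=O_{\mathbb P}(s_\theta\zeta^{-4})$, it follows that
$$\|\widehat\theta(S)-\theta^*\|_2^2=\|\theta^*_{S^c}\|_2^2+o_{\mathbb P}(R_n). \tag{10}$$

*Number of selected coordinates.* By Lemmas 7 and 8, an index $j\notin S_\theta$ enters $\widehat S_O$ with probability at most $2e^{-L}=2s_\theta/p$. Hence $|\widehat S_O|=O_{\mathbb P}(s_\theta)$. The same probability bound holds for $\widehat S_T$ if $|\mu_j|\le\zeta\lambda/2$. Since $\|\mu\|_2\lesssim\sqrt{s_\beta}\lambda$, only $O(s_\beta\zeta^{-2})$ indices violate that inequality. Thus $|\widehat S_1|=O_{\mathbb P}(s_\theta\zeta^{-2})$ when $s_\beta=O(s_\theta)$.

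*Missed coordinates.* For $j\in S_\theta$, apply the last assertion of Lemma 7 in the direction $\operatorname{sign}(\theta_j^*)e_j$. It gives variables $z_j\ge0$ with $\mathbb Ez_j^2\lesssim\zeta^2\lambda^2+1/n$ such that
$$
\begin{aligned}
j\notin\widehat S_O&\ \Longrightarrow\ |\theta_j^*|\le\rho_O+z_j,\\
j\notin\widehat S_T&\ \Longrightarrow\ |\theta_j^*|\le\rho_T+|\mu_j|+z_j.
\end{aligned}\tag{11}
$$
In particular, $\sum_{j\in S_\theta}z_j^2=o_{\mathbb P}(R_n)$.

The first implication and (10) prove (a). The second proves (b), because $\|\mu\|_2^2=o(R_n)$ in that case. For (c), use the first implication on $S_\theta\cap S_\beta$ and the second on $S_\theta\setminus S_\beta$. If $j\notin S_\beta\cup\widehat S_1$, then $\widetilde\beta_j=\beta_j^*=0$, so $|\mu_j|\lesssim s\lambda^2$ by Lemma 8(d).

The rest of the proof concerns (d).

*One group captures the bias.* Choose $b_*\in\mathcal N$ with $\|b_*-\beta^*\|_2\le\zeta\sqrt{s_\beta}\lambda$, and let $G_*=G(b_*)$. The mean of $\widehat\mu(b_*)$ is $\mu-\mu(b_*)$. Lemma 8(b) and Bernstein's inequality give, with probability tending to one,
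$$\|\widehat\mu(b_*)-\mu+\mu(b_*)\|_\infty\lesssim\sqrt{s\lambda}\,\lambda+\lambda^2\lesssim\zeta^3\lambda.$$
The $K$th largest absolute entry of $\mu-\mu(b_*)$ is $O(\sqrt{s_\beta/K}\,\lambda)=O(\zeta\lambda)$. Hence $|\mu_j|\le C\zeta\lambda+|\mu_j(b_*)|$ outside $G_*$, and
$$\|\mu_{S_\theta\setminus G_*}\|_2\lesssim\zeta\sqrt{s_\theta}\lambda. \tag{12}$$

*Simultaneous bounds.* Condition also on $\mathcal I_1$. Each group supplies at most $(1+3/\zeta)^K$ candidates. Since $L\gtrsim\zeta^{-6}$,
$$K\log(1+3/\zeta)=o(\zeta^3s_\theta L).$$
Moreover, $\log\binom p{s_\beta}\le s_\beta L+s_\theta$, so the total number of candidates is at most $\exp\{s_\beta L+o(\zeta^3s_\theta L)\}$. The bias in any candidate direction is $O(\sqrt K s\lambda^2)=O(\zeta^5\sqrt{s_\theta}\lambda)$.

Apply Lemma 7 with $x=\zeta$ and take union bounds. With probability tending to one, all candidates satisfy
$$B_O(a,t_*)\le a^\top\theta^*+\tfrac12\zeta\sqrt{s_\theta}\lambda, \tag{13}$$
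and all candidates from $G_*$ satisfy
$$B_O(a,t_*)\ge a^\top\theta^*-(1+\zeta)\rho_O\sqrt{s_\beta+\zeta s_\theta}-\zeta\sqrt{s_\theta}\lambda. \tag{14}$$

By (13), each added set has $\|\theta_A^*\|_2\ge\zeta\sqrt{s_\theta}\lambda/2$. These sets are disjoint and lie outside $\widehat S_O$, where the squared norm of $\theta^*$ is $O_{\mathbb P}(s_\theta\lambda^2)$. Thus $O_{\mathbb P}(\zeta^{-2})$ sets are added, each of size at most $K$, and (10) applies to $\widehat S_2$.

*Conclusion.* Let $A=(G_*\cap S_\theta)\setminus\widehat S_2$. If $A$ is nonempty, it has a candidate with $a^\top\theta^*\ge(1-\zeta)\|\theta_A^*\|_2$. The stopping rule and (14) give $\|\theta_A^*\|_2^2\le s_\beta\rho_O^2+o(R_n)$. Combining this with (11) and (12) yields
$$\|\theta^*_{\widehat S_2^c}\|_2^2\le(|A|\wedge s_\beta)\rho_O^2+(s_\theta-|A|)\rho_T^2+o_{\mathbb P}(R_n).$$
Since $\rho_T\le\rho_O$, the leading expression is largest at $|A|=s_\beta$. This proves (d). ∎

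### B.3 Proof of Proposition 4

We show that the penalty must dominate the noise, and that it then causes shrinkage of the stated size. Bellec (2018) analyzes this mechanism for the Gaussian lasso.

Take the family of Lemma 9, and let $\sigma^2\ge(1-\delta)\sigma_O^2$ be the orthogonal variance of $f$. Put $S=\{2,\dots,s_\theta\}$, and let $Y|X$ have density $g_{0,w}$ with $w=(\lambda/\zeta)\sum_{j\in S}X_j$. Then $|w|\lesssim\zeta^5$, $\beta^*=0$, and $\theta^*_j=\lambda/\zeta$ on $S$.

By Lemma 14 of Wu et al. (2025), the gradient of the empirical check loss at zero has sup-norm at most $\lambda_q/2$ with probability at least $1-1/p$. Convexity then gives $\widehat\beta=0$.

The variables $\xi_i=r_{O,i}(0,\theta^*)$ are bounded, and $n^{-1}\sum_i\xi_i^2\to\sigma^2$ in probability. Let $\mathbb X$ be the design matrix, and put
$$g=\mathbb X^\top\xi/n,\qquad \nu=\lambda_e/\alpha,\qquad \nu_0=\sigma\sqrt{2L/n}.$$
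The following facts hold with probability tending to one. None involves the tuning parameters.

1. For all $k$ and all $k$-sparse $v$, $\|\mathbb Xv\|_2/\sqrt n\le(1+C\sqrt k\lambda)\|v\|_2$. Indeed, an $n\times k$ matrix with independent isotropic sub-Gaussian rows has norm at most $\sqrt n+C\sqrt k+x$ with probability at least $1-2e^{-c'x^2}$ (Vershynin, 2012, Theorem 5.39). A union bound over supports gives the claim.

2. No $n+1$ columns of $\mathbb X$, with any choice of signs, lie on one affine hyperplane. This holds almost surely because the non-intercept columns are independent and have densities.

3. For each fixed $x\in(0,1)$,
$$\#\{j>s_\theta:|g_j|\ge x\nu_0\}=s_\theta(p/s_\theta)^{1-x^2+o(1)}.$$
Given $\xi$, these $g_j$ are i.i.d. sums of bounded independent variables. Since $L\to\infty$ and $L=o(n)$, the moderate deviation principle gives the tail probability $\exp\{-(x^2+o(1))L\}$. Binomial concentration gives the count.

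Consider any minimizer whose error $\Delta=\widehat\theta_{\tau,\lambda_e}-\theta^*$ satisfies $\|\Delta\|_2^2\le s_\theta\nu_0^2$. There is nothing to prove for the others. Its optimality condition is
$$g-q\in\nu\,\partial\|\widehat\theta_{\tau,\lambda_e}\|_1,\qquad q=\frac1n\sum_i\{\xi_i-\psi_{\tau/\alpha}(\xi_i-X_i^\top\Delta)\}X_i.$$
For large $n$, $\tau/\alpha\ge\max_i|\xi_i|$, so each expression in braces is at most $|X_i^\top\Delta|$ in magnitude.

The signed active columns lie on an affine hyperplane. By fact 2, there are at most $n$ of them. Fact 1 then gives $\|\mathbb X\Delta\|_2^2/n\lesssim s_\theta\lambda^2\log p$, and the same bound for $\|q_A\|_2^2$ whenever $|A|\le n/\log p$. Because $s_\theta\log^2p=o(n)$, it follows that
$$\#\{j:|q_j|>\delta\nu_0\}\lesssim s_\theta\log p.$$

By fact 3, some $j$ has $|g_j|\ge(1-\delta)\nu_0$ and $|q_j|\le\delta\nu_0$. Therefore $\nu\ge(1-2\delta)\nu_0$. Every active index must then satisfy $|g_j|\ge(1-3\delta)\nu_0$ or $|q_j|>\delta\nu_0$. A second use of fact 3 gives $\|\Delta\|_0\le s_\theta p^{7\delta}$, which is $o(n/\log p)$ for small $\delta$. Fact 1 now yields
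$$\|q_S\|_2\le(1+o(1))\|\Delta\|_2.$$

At most $\zeta^2\|\Delta\|_2^2/\lambda^2=o(s_\theta)$ indices in $S$ are inactive, and $|g_j-q_j|=\nu$ on the others. Since $\|g_S\|_2=O_{\mathbb P}(\sqrt{s_\theta/n})$, we conclude that
$$\|\Delta\|_2\ge(1-2\delta-o_{\mathbb P}(1))\sqrt{s_\theta}\,\nu_0.$$
Taking $\delta$ small proves the claim. ∎

### B.4 Proof of Theorem 5

*Upper bounds.* Reject when $\widehat\omega(A)>h/(2\sqrt n)$. The remainders in Lemma 8(a) and (d) contribute a bias of $O(\sqrt d\,s\lambda^2)=o(n^{-1/2})$. For $A=D$, this is the entire bias, and the summands in (6) have variance at most $\sigma_O^2+o(1)$.

Suppose next that $x=(d/s_\beta^2)^{1/4}\to\infty$. Choose
$$A=\{j\in D:|U_j|>x/\sqrt n\},\qquad U=\mathbb P_1\{(r_T-r_O)W\}.$$
The vector $\mu^\circ=c_P(\widetilde\beta-\beta^*)$ is $2s_\beta$-sparse, and Lemma 8 gives $\mathbb E(U_j-\mu_j^\circ)^2\lesssim1/n$. Therefore
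$$\mathbb E|A|\lesssim s_\beta+d/x^2=o(d),\qquad \mathbb E\sum_{j\in D\setminus A}|\mu_j^\circ|\lesssim s_\beta x/\sqrt n.$$
The second bound shows that the additional bias $(a-a_A)^\top\mu^\circ$ is $O_{\mathbb P}(x^{-1}n^{-1/2})$. The first gives $\|a_A\|_2=o_{\mathbb P}(1)$. By Lemma 8(c), the summands in (6) have conditional variance at most $\sigma_T^2+o_{\mathbb P}(1)$.

In both cases, their third moments are bounded, because $|r_\bullet|\le|\varepsilon\wedge0|/\alpha+C$ and Condition 1 holds. Apply Lyapunov's theorem, or Chebyshev's inequality along subsequences on which the variance vanishes. Each error probability is at most
$$\Phi\{-h\sqrt{1-3\eta}/(2\sigma_\bullet)\}+o(1).$$
Now let $\eta\downarrow0$.

*Lower bounds.* For $v$ supported on $D$, let $P_v$ be the sample law with conditional density $g_{X^\top v,0}$ for type $O$, or $g_{0,X^\top v}$ for type $T$. Then $\theta^*=-me_1+v$, while $\beta^*=c_1v$ or $\beta^*=0$, respectively. The law $P_0$ satisfies $H_0$. Write $\Lambda_v=dP_v/dP_0$.

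The likelihood ratio for one observation is $1+\varrho_v$, where
$$\varrho_v=(X^\top v)h_\bullet(Y)+O\{(X^\top v)^2\}.$$
For $\bar v=ha/\sqrt n$, we have $\|\varrho_{\bar v}\|_\infty\to0$ and $n\mathbb E_0\varrho_{\bar v}^2\to I_\bullet h^2$. Hence $\log\Lambda_{\bar v}$ converges under $P_0$ to $\mathcal N(-I_\bullet h^2/2,I_\bullet h^2)$. The smallest sum of errors for $P_0$ against $P_{\bar v}$ is
$$\mathbb E_0(1\wedge\Lambda_{\bar v})\to2\Phi(-h\sqrt{I_\bullet}/2). \tag{15}$$
The type $T$ alternative always belongs to $\mathcal P_3^\circ$. The type $O$ alternative does so if $d\le s_\beta$.

It remains to treat $s_\beta<d=o(s_\beta^2)$. We approximate the type $O$ alternative by a mixture of admissible ones. Draw a uniform $s_\beta$-subset $A$ of $D$, and put
$$v_A=\frac{h\sqrt d}{s_\beta\sqrt n}\sum_{j\in A}e_j.$$
Each $P_{v_A}$ belongs to $\mathcal P^\circ_3$ and has $a^\top\theta^*=h/\sqrt n$. For $v,v'$ among these vectors and $\bar v$,
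$$\mathbb E_0(\Lambda_v\Lambda_{v'})=(1+\mathbb E_0\varrho_v\varrho_{v'})^n,\qquad n\mathbb E_0\varrho_v\varrho_{v'}=nI_Ov^\top v'+O(d^{3/2}/\sqrt n).$$
The remainder tends to zero because $d^3\le ds^2=o(n)$. Since $nv_A^\top\bar v=n\|\bar v\|_2^2=h^2$, both $\mathbb E_0(\Lambda_{v_A}\Lambda_{\bar v})$ and $\mathbb E_0\Lambda_{\bar v}^2$ tend to $e^{I_Oh^2}$.

Let $A'$ be an independent copy of $A$, and put $y=I_Oh^2d/s_\beta^2\to0$. Bounding the hypergeometric moment generating function by the binomial one gives
$$
\begin{aligned}
\mathbb E_0(\mathbb E_A\Lambda_{v_A})^2&\le(1+o(1))\,\mathbb Ee^{y|A\cap A'|}\\
&\le(1+o(1))\exp\{s_\beta^2(e^y-1)/d\}\to e^{I_Oh^2}.
\end{aligned}
$$
Expanding the square shows that $\mathbb E_0(\mathbb E_A\Lambda_{v_A}-\Lambda_{\bar v})^2\to0$. Thus (15) also holds for the mixture. Let $\delta\downarrow0$ in Lemma 9. ∎

## Appendix C. Proof of Technical Lemmas

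### C.1 Proof of Lemma 7

Since $\mathbb Ee^{\varphi(\gamma Z)}\le\exp(\gamma\nu+\gamma^2V/3)$, Markov's inequality proves the first bound.

The derivative of $\varphi(x)-x+x^2/6$ is $x^3/(9+9x+3x^2)$. Hence $\varphi(x)\ge x-x^2/6$, and
$$\mathbb E\,\mathrm{LB}_{t,V}\ge\nu-\gamma V/2-t/(N\gamma)=\nu-\rho.$$
Also, $\varphi\ge-\log4$ and $|\varphi'|\le2/\sqrt3$, so $N\mathbb E\varphi^2(\gamma Z)\le8t/3$. A downward deviation of $x\rho$ in $\mathrm{LB}_{t,V}$ is a deviation of $2tx$ in $\sum_i\varphi(\gamma Z_i)$. By the one-sided Bernstein inequality, its probability is at most
$$\exp\{-3tx^2/(4+x\log4)\}\le e^{-t(x\wedge x^2)/2}.$$
Integrating this tail gives the last assertion. ∎

### C.2 Proof of Lemma 8

Put $d_b=X^\top(b-\beta^*)$ and $d_\theta=X^\top(\widetilde\theta-\theta^*)$. Both are uniformly $O(s\lambda)$. By (2), $m(X)$ is bounded. Symmetry gives $\|\widehat\Omega\|_2\le M$ and $\|W\|_\infty\le MB_X$.

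We have $\mathbb E\{r_T(\beta^*)|X\}=-d_\theta$ and
$$\mathbb E(r_O|X)=-d_\theta+\alpha^{-1}\int_0^{d_{\widetilde\beta}}\{\alpha-F(t|X)\}\,dt=-d_\theta+O(d_{\widetilde\beta}^2).$$
Multiplying by $W$ and using (8) and (9) proves (a).

Next,
$$r_T(b)-r_T(\beta^*)=\alpha^{-1}\{\varepsilon+m(X)-d_\theta\}\{\mathbb 1(\varepsilon\le d_b)-\mathbb 1(\varepsilon\le0)\}.$$
This is bounded, and it is nonzero with conditional probability at most $\overline f|d_b|$. The Cauchy–Schwarz inequality gives $|a^\top\mu(b)|\lesssim\|b-\beta^*\|_2\|a\|_2$, which proves (b). By Condition 2, the conditional mean of the same expression is
$$\alpha^{-1}m(X)f(0|X)d_b+O(d_b^2+|d_bd_\theta|).$$
Together with (8) and (9), this proves (d).

For (c), the residual $r_O$ is Lipschitz in its two linear predictors, and $\mathbb E\{r_T^2(\beta^*)|X\}=\sigma_T^2(X)+d_\theta^2/\alpha$. With (b), these facts give
$$\mathbb E(r_\bullet^2|X)\le\sigma_\bullet^2+O(\sqrt{s\lambda}).$$
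By (9) and the $\ell_1$ bounds on $\widehat\Omega$ and $\Sigma^{-1}$, we have $\|\widehat\Omega\Sigma\widehat\Omega-\Sigma^{-1}\|_{\max}\lesssim\lambda$. Hence $\mathbb E(a^\top W)^2\le1+O(K\lambda)$. Therefore $\mathbb E(r_\bullet a^\top W)^2\le\sigma_\bullet^2+O(\zeta^3)\le V_\bullet$ for large $n$. ∎

### C.3 Proof of Lemma 9

Multiply $f_0$ by a smooth cutoff on a large interval, renormalize, shift its quantile to zero, and shrink its scale slightly. By dominated convergence, this can be done so that the resulting density $f$ satisfies all the required bounds strictly, with variances $\bar\sigma_O^2,\bar\sigma_T^2$ arbitrarily close to $\sigma_O^2,\sigma_T^2$. Let $-m$ be its ES. Expectations below are under $f$.

Define the uncorrelated, centered functions
$$T(y)=\alpha^{-1}(y+m)\mathbb 1(y\le0),\qquad N(y)=m\{1-\alpha^{-1}\mathbb 1(y\le0)\}.$$
For a small, smooth and centered $h$, let $\Psi(h)$ list three quantities of the density $f(1+h)$: its quantile, its ES, and the product of its gap with its density at the quantile. On any finite-dimensional space of such functions, $\Psi$ is twice continuously differentiable near zero. The first two components of its derivative at zero are
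$$q'(h)=\frac{\alpha\,\mathbb E(hN)}{mf(0)},\qquad e'(h)=\mathbb E\{h(T+N)\},$$
and the third is
$$f(0)\{q'(h)-e'(h)\}+mf'(0)q'(h)+mf(0)h(0).$$

The function $(T+N)/\bar\sigma_O^2$ has $(q',e')=(c_1,1)$ for some $c_1>0$, and squared $L_2(f)$ norm $1/\bar\sigma_O^2$. The function $T/\bar\sigma_T^2$ has $(q',e')=(0,1)$ and squared norm $1/\bar\sigma_T^2$.

Smooth centered functions with any prescribed value at zero are dense in the centered subspace of $L_2(f)$, because a narrow bump changes that value at arbitrarily small cost. The functionals $q'$ and $e'$ are continuous and linearly independent. Small errors in them can therefore be corrected with two fixed smooth centered functions that vanish at zero. We thus obtain smooth centered $h_O,h_T$, arbitrarily close to the two functions above, and a smooth centered $h_3$, such that
$$\Psi'(h_O)=(c_1,1,0),\qquad \Psi'(h_T)=(0,1,0),\qquad \Psi'(h_3)=(0,0,1).$$
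All three may be taken to have compact support.

The inverse function theorem on their span gives a twice continuously differentiable map $(u,w)\mapsto H_{u,w}$ with
$$\Psi(H_{u,w})=\big(c_1u,\,-m+u+w,\,mf(0)\big).$$
Its derivative at zero is $(h_O,h_T)$, which proves (b). Sufficiently accurate approximations give (c). Finally, $H_{u,w}$ and its derivative in $y$ tend uniformly to zero with $(u,w)$. The strict density and moment bounds therefore persist, which proves (a). ∎
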